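\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\AGM}{\operatorname{AGM}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tp}{\mathsf{T}}

\title{ON THE EXACT DIVERGENCE RATE OF MULTISCALE VALUE FUNCTION
APPROXIMATION WITH INHERITED COEFFICIENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized multiscale approximation (GMSA) learns a value function one wavelet level at a time: it runs TD($\lambda$) on the new wavelets and keeps the coefficients learned earlier. We determine what this inheritance can cost. For every discount factor $\gamma\in(0,1)$ and every $\lambda\in[0,1)$, the error can grow exponentially with the number of levels, even on-policy and without sampling error. The worst-case factor per level is exactly $1/\rho$, where the arithmetic-geometric mean of $1+\rho$ and $1-\rho$ equals $\gamma(1-\lambda)/(1-\gamma^2\lambda)$. The upper bound holds for every orthogonal basis and every refinement rule. For the Haar basis, it is approached by uniformly ergodic chains with any prescribed nonconstant H\"older value function, and it is attained by Baire-generic deterministic problems.
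\end{abstract}

\section{Introduction}
Value-based reinforcement learning on a continuous state space needs a finite representation of the value function. The best understood choice is a linear combination of fixed basis functions, trained on-policy by temporal difference learning \cite{sutton}. Tsitsiklis and Van Roy \cite{tvr} proved that TD($\lambda$) then converges, and that its error is within a constant factor of the best approximation error. The factor was later refined in \cite{yb,mpw}. The familiar examples of divergence use off-policy data, nonlinear architectures or reweighted updates \cite{baird,tvr,chelu}.

A good basis is rarely known in advance, so many methods enlarge it during learning. Examples are adaptive tile coding \cite{atc}, Bellman error basis functions \cite{parr,xw} and adaptive wavelet refinement \cite{beukman}. In these methods the old coefficients remain trainable. The generalized multiscale approximation (GMSA) of Li and Zhu \cite{lz} takes a different route. Each new level of wavelets is orthogonal to the previous ones, so GMSA keeps the coarse approximation and fits the new wavelets to what remains. Li and Zhu present this inheritance as an advantage over adaptive tile coding.

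The convergence theorems of \cite{lz} concern the tree approximation formed from the \emph{true} wavelet coefficients of the value function. The algorithm uses \emph{learned} coefficients. A TD fixed point is not an orthogonal projection, so each stage leaves a small bias, and later stages bootstrap from that bias without being able to change it. This suggests a question which, to our knowledge, has not been studied: how large can the inherited error become?

In this paper, we find its exact exponential rate. Let $\AGM$ denote the arithmetic-geometric mean, and define $\kappa,\rho\in(0,1)$ by
\begin{equation}\label{rho}
\kappa=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda},\qquad \AGM(1+\rho,1-\rho)=\kappa .
\end{equation}
Theorem \ref{upper} shows that the error after $J$ levels is always $O(\rho^{-J})$. This is exponentially smaller than what the classical error bound gives when it is applied stage by stage. Theorem \ref{lower} shows that every growth factor $\beta\in(1,1/\rho)$ occurs for the Haar basis used in \cite{lz}. The chain is uniformly ergodic, and the value function may be prescribed almost arbitrarily: it can be smooth, or a single wavelet. Lowering the refinement threshold then drives the error to infinity (Corollary \ref{threshold}). Theorem \ref{generic} shows that the factor $1/\rho$ itself is typical, in the sense of Baire category, for deterministic volume-preserving dynamics.

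Section 2 fixes notation. Section 3 states the algorithm and proves the results. Section 4 evaluates the rate for common parameters, Section 5 discusses related work and the scope of the theorems, and Section 6 concludes.

\section{Preliminaries}
\subsection{Value Function Approximation}
The state space is $S=[0,1)^d$ with Lebesgue measure $\mu$. We write $\|\cdot\|$ for the norm of the real space $L_2(S)$, and also for Euclidean and operator norms. A fixed policy induces a Markov kernel $P$. In this paper a \emph{chain} is a kernel that leaves $\mu$ invariant. Thus the basis is orthogonal for the on-policy distribution, which is the favorable case for GMSA. The operator $Pf(s)=\int f(s')P(s,ds')$ is a contraction on $L_1$, $L_2$ and $L_\infty$.

Fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$, and put $a=\gamma\lambda$. For an expected reward $r\in L_2$, the value function is $V=(\Id-\gamma P)^{-1}r$. Conversely, any $V\in L_2$ is the value function of the reward $R(s,s')=V(s)-\gamma V(s')$, so we specify a problem by the pair $(P,V)$. The on-policy TD($\lambda$) fixed point \cite{tvr} in a finite-dimensional space $U$ is the function $w\in U$ with
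\[
(\Id-aP)^{-1}(\Id-\gamma P)(w-V)\perp U .
\]
Set
\[
m(z)=\frac{z-a}{1-az}=-a+(1-a^2)\sum_{n\ge1}a^{n-1}z^n,\qquad B=m(P).
\]
Since $\gamma=(a+\kappa)/(1+a\kappa)$, we have
\begin{equation}\label{mobius}
(\Id-aP)^{-1}(\Id-\gamma P)=(1+a\kappa)^{-1}(\Id-\kappa B).
\end{equation}
The operator $B$ is a contraction on $L_2$, because
\[
\|(\Id-aP)f\|^2-\|(P-a)f\|^2=(1-a^2)(\|f\|^2-\|Pf\|^2)\ge0 .
\]
The power series shows that $B$ preserves integrals and has norm at most $3$ on $L_\infty$.

\subsection{Multiresolution Analysis}
Let $\D_j$ be the set of dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the conditional expectation onto the functions that are constant on the cubes of $\D_{j+1}$. Put $Q_0=\Pi_0$ and $Q_j=\Pi_j-\Pi_{j-1}$. The range $W_j$ of $Q_j$ is spanned by the Haar wavelets of level $j$, together with the constants when $j=0$. Each $Q_j$ has norm at most $2$ on $L_1$ and $L_\infty$. For $I\in\D_j$, the part of the Haar expansion of $f$ attached to $I$ is $A_I(f)=\mathbf 1_IQ_jf$.

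We use the Rademacher functions $r_j(s)=(-1)^{\lfloor 2^{j+1}s_1\rfloor}$, which are independent random signs. If $\varphi$ is constant on the cubes of $\D_j$, then $\varphi r_j\in W_j$.

\subsection{The Arithmetic-Geometric Mean}
Write $(1-z)^{-1/2}=\sum_{n\ge0}p_nz^n$, so that $p_n=4^{-n}\binom{2n}{n}$. For $0\le t<1$,
\begin{equation}\label{gauss}
G(t):=\sum_{n\ge0}p_n^2t^{2n}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{|1-te^{\mathrm i\theta}|}=\frac1{\AGM(1+t,1-t)} .
\end{equation}
The first equality is Parseval's identity and the second is Gauss's formula \cite[Chapter 1]{bb}. The function $G$ increases continuously from $1$ to $\infty$. Hence \eqref{rho} has a unique solution, characterized by $\kappa G(\rho)=1$.

\section{Generalized Multiscale Approximation}
\subsection{The Algorithm}
At each stage, Algorithm 1 of \cite{lz} resets the weights to zero, runs TD($\lambda$) on the current wavelets, subtracts the fitted function from the target, and refines the cubes that have large coefficients. If $V_{j-1}$ is the approximation so far, the remaining target $V-V_{j-1}$ is the value function of the reward $R(s,s')+\gamma V_{j-1}(s')-V_{j-1}(s)$. We replace each inner TD loop by its exact fixed point, which removes all effects of sampling and step sizes.

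\begin{algorithm}[h]
\caption{GMSA with threshold $\eta\ge0$}
\begin{algorithmic}[1]
\State $V_{-1}\gets0$, \ $\Lambda_0\gets\D_0$, \ $j\gets0$
\While{$\Lambda_j\neq\emptyset$}
\State $U_j\gets$ the functions in $W_j$ supported on the cubes of $\Lambda_j$
\State $w_j\gets$ the TD($\lambda$) fixed point in $U_j$ for the target $V-V_{j-1}$
\State $V_j\gets V_{j-1}+w_j$
\State $\Lambda_{j+1}\gets$ the children of the cubes $I\in\Lambda_j$ with $\|A_I(w_j)\|\ge\eta$
\State $j\gets j+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

Let $\widehat Q_j$ be the orthogonal projection onto $U_j$. By \eqref{mobius}, a run is described by
\begin{equation}\label{stage}
V_j=w_0+\dots+w_j,\qquad w_j\in U_j,\qquad \widehat Q_j(\Id-\kappa B)(V_j-V)=0 .
\end{equation}
These equations determine each $w_j$ uniquely, since $\|\kappa\widehat Q_jB\widehat Q_j\|<1$. We call the run with $\eta=0$ the \emph{full run}. In it, $U_j=W_j$ and $\widehat Q_j=Q_j$.

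\subsection{Upper Bound on the Inherited Error}
We begin with an inequality for triangular systems.

\begin{lemma}\label{tri}
Let $B$ be any contraction on a real Hilbert space, and let $\widehat Q_0,\dots,\widehat Q_J$ be mutually orthogonal projections. Suppose that $x_i,y_i$ lie in the range of $\widehat Q_i$ and satisfy
\[
x_i-\kappa\widehat Q_iB(x_0+\dots+x_i)=y_i,\qquad 0\le i\le J .
\]
Then
\[
\|x_J\|\le\frac1{1-\kappa}\sum_{j=0}^J\rho^{\,j-J}\|y_j\| .
\]
\end{lemma}

\begin{proof}
The solution is unique and linear in $(y_j)$. After shifting indices, it suffices to treat the case $y_1=\dots=y_J=0$. Put $\xi_i=\rho^ix_i$, $q_n=p_n\rho^n$ and $G_i=\sum_{n\le i}q_n^2$. Then $G_0=1$ and $\kappa G_i\le\kappa G(\rho)=1$. Squaring the series $(1-\rho z)^{-1/2}$ gives
\[
\rho^{\,i-j}=\sum_{l=j}^iq_{i-l}\,q_{l-j}\qquad(j\le i).
\]
Take the inner product of the $i$th equation with $\rho^{2i}x_i$ and sum over $i$. The vectors $\xi_i$ are orthogonal and $\|B\|\le1$, so
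\begin{align*}
\sum_i\|\xi_i\|^2-\langle y_0,\xi_0\rangle
&=\kappa\sum_{j\le i}\rho^{\,i-j}\langle\xi_i,B\xi_j\rangle
=\kappa\sum_{l=0}^J\Big\langle\sum_{i\ge l}q_{i-l}\xi_i,\;B\sum_{j\le l}q_{l-j}\xi_j\Big\rangle\\
&\le\frac\kappa2\sum_{l=0}^J\Big(\sum_{i\ge l}q_{i-l}^2\|\xi_i\|^2+\sum_{j\le l}q_{l-j}^2\|\xi_j\|^2\Big)
=\frac\kappa2\sum_i(G_i+G_{J-i})\|\xi_i\|^2 .
\end{align*}
Therefore
\[
\frac12\sum_i(1-\kappa G_i)\|\xi_i\|^2+\frac12\sum_i(1-\kappa G_{J-i})\|\xi_i\|^2\le\|y_0\|\,\|\xi_0\| .
\]
All terms are nonnegative. Keeping $i=0$ in the first sum and $i=J$ in the second gives
\[
(1-\kappa)\|\xi_0\|\,\|\xi_J\|\le\frac{1-\kappa}2\big(\|\xi_0\|^2+\|\xi_J\|^2\big)\le\|y_0\|\,\|\xi_0\| .
\]
If $\xi_0=0$, this forces $\xi_J=0$. Otherwise we divide by $\|\xi_0\|$. In both cases $(1-\kappa)\rho^J\|x_J\|\le\|y_0\|$.
\end{proof}

The next theorem uses only the orthogonality of the spaces $U_j$. It therefore covers every orthogonal wavelet system and every rule for selecting new wavelets.

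\begin{theorem}\label{upper}
Let $U_0,U_1,\dots$ be mutually orthogonal finite-dimensional subspaces of $L_2(S)$, and let $V_j$ satisfy \eqref{stage}. Let $\sigma_j$ be the distance from $V$ to $U_0\oplus\dots\oplus U_j$. Then
\begin{equation}\label{ub}
\|V_J-V\|\le\sigma_J+\frac{\kappa\,\rho^{-J}}{(1-\kappa)\sqrt{1-\rho^2}}\sum_{j=0}^J\rho^{\,j}\sigma_j .
\end{equation}
In particular, $\|V_J-V\|\le C\rho^{-J}\|V\|$, where $C$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Put $x_i=w_i-\widehat Q_iV$ and $v_i=V-\sum_{j\le i}\widehat Q_jV$. Then $V_i-V=x_0+\dots+x_i-v_i$, with $\|v_i\|=\sigma_i$ and $\widehat Q_iv_i=0$. So \eqref{stage} is the system of Lemma \ref{tri} with $y_i=-\kappa\widehat Q_iBv_i$, and
\[
\|x_i\|\le\frac{\kappa}{1-\kappa}\,\rho^{-i}\sum_{j\le i}\rho^{\,j}\sigma_j .
\]
Since $\|V_J-V\|^2=\sigma_J^2+\sum_{i\le J}\|x_i\|^2$, summing the geometric series gives \eqref{ub}. The last claim follows from $\sigma_j\le\|V\|$.
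\end{proof}

\subsection{Divergence of Generalized Multiscale Approximation}
The lower bound has three ingredients. We first find matrices for which a geometric sequence nearly solves the stage equations. We then realize these matrices by Markov kernels acting on consecutive Haar levels. Finally, we show that an approximate run is an exact run of a nearby chain. Matrix indices start at $0$.

\begin{lemma}\label{toep}
Let $1<\beta<1/\rho$. There is $\delta\in(0,1)$ with the following property. For every $n$ there is a real $n\times n$ contraction $H_n$ such that $M_n=m((1-\delta)H_n)$ is a contraction and
\begin{equation}\label{geo}
\Big|\beta^i-\kappa\sum_{l=0}^i(M_n)_{il}\,\beta^l\Big|\le\frac1{\beta-1},\qquad 0\le i<n .
\end{equation}
\end{lemma}

\begin{proof}
Put $t=1/\beta$ and $q=1/(\kappa G(t))$. Since $t>\rho$, we have $q<1$. Consider
\[
b(\theta)=q\,\frac{1-te^{-\mathrm i\theta}}{|1-te^{-\mathrm i\theta}|}=\sum_{l\in\mathbb Z}b_le^{\mathrm il\theta}.
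\]
The coefficients $b_l$ are real, because $b(-\theta)=\overline{b(\theta)}$. By \eqref{gauss},
\[
\sum_{l\ge0}b_lt^l=\frac1{2\pi}\int_{-\pi}^\pi\frac{b(\theta)}{1-te^{-\mathrm i\theta}}\,d\theta=qG(t)=\frac1\kappa .
\]
Let $M_n$ be the Toeplitz matrix $(b_{i-l})$. It is a compression of multiplication by $b$, so $\|M_n\|\le q$. The expression inside the absolute value in \eqref{geo} equals $\kappa\sum_{l>i}b_lt^{\,l-i}$. Its modulus is at most $t/(1-t)=1/(\beta-1)$.

For every vector $v$,
\[
\|(\Id+aM_n)v\|^2-\|(M_n+a)v\|^2\ge(1-a^2)(1-q^2)\|v\|^2\ge\tfrac14(1-a^2)(1-q^2)\|(\Id+aM_n)v\|^2 .
\]
Define $\delta$ by $(1-\delta)^2=1-\frac14(1-a^2)(1-q^2)$. Then $H_n=(1-\delta)^{-1}(M_n+a)(\Id+aM_n)^{-1}$ is a contraction, and $m((1-\delta)H_n)=M_n$.
\end{proof}

A Markov operator cannot apply an arbitrary contraction to a family of Rademacher functions. It can do so for the coordinates of a rotation-invariant random vector. The next lemma places such a vector, up to a small error, on consecutive Haar levels.

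\begin{lemma}\label{sphere}
Let $I\in\D_\ell$, $n\ge2$ and $t\ge\ell+n^3$. There are functions $f_j,g_j$, $t\le j<t+n$, supported on $I$ and bounded by $1$, such that:
\begin{enumerate}
\item[(a)] $f_j\in W_j$ and $\|f_j-g_j\|_\infty\le\pi n2^{-n}$;
\item[(b)] $\int g_j\,d\mu=0$ and $\|g_j\|_1\ge\mu(I)/n$;
\item[(c)] for every real $n\times n$ contraction $H$, some Markov kernel $P_I$ on $I$ preserves $\mu|_I$ and satisfies $P_Ig_{t+l}=\sum_iH_{il}\,g_{t+i}$ for $0\le l<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniform point $\zeta=(\zeta_0,\dots,\zeta_{n-1})$ of the positive orthant of the unit sphere has $n-1$ independent spherical angles in $[0,\pi/2]$. Their densities are proportional to $\sin^p\theta$ with $0\le p\le n-2$. Under such a density, an interval of length $\varepsilon$ has probability at least
\[
\frac2\pi\int_0^\varepsilon(2\theta/\pi)^p\,d\theta\ge(\varepsilon/\pi)^{p+1}\ge(\varepsilon/\pi)^n .
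\]
Hence each angle is a function $F(u)$ of a uniform variable $u\in[0,1]$, with $|F(u)-F(u')|\le\pi|u-u'|^{1/n}$.

Under the uniform law on $I$, the signs $r_\ell,r_{\ell+1},\dots$ are independent and fair. We use disjoint sets of them as the binary digits of the $n-1$ variables $u$. The first $n^2$ digits of each variable come from $r_\ell,\dots,r_{t-1}$, and the remaining digits come from $r_{t+n},r_{t+n+1},\dots$. This defines $\zeta$ on $I$. Define $\zeta'$ in the same way, but with each $u$ truncated to $n^2$ digits. Then $\zeta'$ is constant on the cubes of $\D_t$. Each angle changes by at most $\pi2^{-n}$, and spherical coordinates are $1$-Lipschitz in each angle, so $\|\zeta-\zeta'\|\le\pi n2^{-n}$ at every point. Put
\[
g_{t+i}=\mathbf 1_I\,\zeta_i\,r_{t+i},\qquad f_{t+i}=\mathbf 1_I\,\zeta_i'\,r_{t+i}.
\]
This gives (a). The signs $r_t,\dots,r_{t+n-1}$ are independent of $\zeta$, so on $I$ the vector $g=(g_t,\dots,g_{t+n-1})$ is uniform on the whole sphere. Thus $g_j$ has mean zero and $\|g_j\|_1\ge\|g_j\|^2=\mu(I)/n$, which is (b).

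For (c), replace each singular value of $H^\tp$ by a random sign having that mean. This gives a random orthogonal matrix $O$ with $\mathbb EO=H^\tp$. From $s\in I$, draw $O$, and then draw $s'$ from the uniform law on $I$ conditioned on $g(s')=Og(s)$. Rotation invariance shows that this kernel preserves $\mu|_I$. It satisfies $P_Ig=H^\tp g$, as required.
\end{proof}

Write $Ef=\int f\,d\mu$ for the kernel that resamples the state from $\mu$.

\begin{lemma}\label{shadow}
Let $P_1$ be a chain, $\delta\in(0,1)$, $P_0=(1-\delta)P_1+\delta E$ and $B_0=m(P_0)$. Let $u_0,u_1,\dots$ be bounded nonzero functions with mean zero, and put $e_j=Q_j(\Id-\kappa B_0)u_j$. Suppose that
\begin{equation}\label{small}
\sum_{j\ge0}\frac{\|e_j\|_\infty}{\|u_j\|_1}\le\frac{\kappa(1-a^2)\delta}{32}.
\end{equation}
Then there is a chain $P$ with $P(s,\cdot)\ge\frac\delta2\mu$ for all $s$, such that $B=m(P)$ satisfies $Q_j(\Id-\kappa B)u_j=0$ for all $j$.
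\end{lemma}

\begin{proof}
For an integral operator $K$, let $|K|$ be the essential supremum of the modulus of its kernel. This is its norm from $L_1$ to $L_\infty$, and it is submultiplicative. Put $v_j=(\sgn u_j-E\sgn u_j)/\|u_j\|_1$, so that $\langle v_j,u_j\rangle=1$. Let $D$ have the kernel
\[
D(s,s')=\frac1{\kappa(1-a^2)}\sum_{j\ge0}e_j(s)\,v_j(s').
\]
By \eqref{small}, $|D|\le\delta/16$. Both $e_j$ and $v_j$ have mean zero, so $DE=ED=0$.

The operator $L=\Id-aP_0$ commutes with $E$ and has norm at most $2$ on $L_1$ and $L_\infty$. Define
\[
K=\sum_{n\ge0}(-a)^nL(DL)^{n+1}.
\]
Then $|K|\le2\sum_{n\ge0}(2|D|)^{n+1}\le\delta/2$ and $KE=EK=0$. After a change on a null set, $P=P_0+K$ is therefore a chain with $P(s,\cdot)\ge\frac\delta2\mu$.

The series gives $K=(L-aK)DL=(\Id-aP)DL$. By the resolvent identity,
\[
B-B_0=(1-a^2)(\Id-aP)^{-1}KL^{-1}=(1-a^2)D .
\]
Since $e_i\in W_i$ for each $i$, we obtain $Q_j(\Id-\kappa B)u_j=e_j-e_j\langle v_j,u_j\rangle=0$.
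\end{proof}

If $V\in W_0$, then GMSA finds $V$ at stage $0$. The next theorem shows that, among reasonably regular functions, no other $V$ is safe. Its summability condition holds for all H\"older continuous functions and all finite Haar sums.

\begin{theorem}\label{lower}
Suppose that $V\notin W_0$ and $\sum_j\|V-\Pi_jV\|_\infty<\infty$. Let $1<\beta<1/\rho$. Then there is a chain $P$, with $P(s,\cdot)\ge c\mu$ for some $c>0$ and all $s$, such that the full run for $(P,V)$ satisfies
\[
\lim_{J\to\infty}\|V_J-V\|^{1/J}=\beta .
\]
Moreover, $A_I(w_j)\ne0$ for every $j$ and every $I\in\D_j$, and uniformly in $I\in\D_j$,
\begin{equation}\label{coef}
\|A_I(w_j)\|=2^{-jd/2}\beta^{\,j+o(j)} .
\end{equation}
\end{theorem}

\begin{proof}
Take $\delta$, $H_n$ and $M_n$ from Lemma \ref{toep}. We use a small number $\tau>0$ and a large integer $t_0$, both fixed at the end. The constants $C$ do not depend on $\tau$, $t_0$, $j$ or $k$.

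\emph{Step 1: an auxiliary chain.} Define
\[
n_k=\lfloor t_k^{1/4}\rfloor,\qquad t_{k+1}=t_k+n_k,\qquad \ell_k=\lceil(2/d)\log_2t_k\rceil .
\]
The levels $t_k\le j<t_{k+1}$ form \emph{block} $k$. If $t_0$ is large, then for all $k$,
\begin{equation}\label{large}
t_{k+1}\le2t_k,\qquad \ell_k+n_k^3\le t_k,\qquad \pi n_k2^{-n_k}\le t_k^{-6},\qquad \beta^{n_k}\ge t_{k+1}^6 .
\end{equation}
The volumes $2^{-d\ell_k}\in[2^{-d}t_k^{-2},t_k^{-2}]$ are nonincreasing and have sum at most $1$. Hence we can choose disjoint cubes $I_k\in\D_{\ell_k}$ one after another.

Apply Lemma \ref{sphere} on $I_k$ with $t=t_k$, $n=n_k$ and $H=H_{n_k}$. This defines $f_j$ and $g_j$ for all $j\ge t_0$. For large $t_0$ and $j$ in block $k$,
\begin{equation}\label{fg}
\|f_j-g_j\|_\infty\le t_k^{-6},\qquad \|f_j\|_1\ge\frac{\mu(I_k)}{2n_k}\ge2t_k^{-3}.
\end{equation}
Let $P_1$ move according to $P_{I_k}$ on each $I_k$ and stay in place elsewhere. Put $P_0=(1-\delta)P_1+\delta E$ and $B_0=m(P_0)$. We will use two properties of $B_0$.
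\begin{enumerate}
\item[(i)] The span of the $g_j$ in block $k$ is invariant under $B_0$, which acts on coefficient vectors by $M_{n_k}$.
\item[(ii)] Put $\nu=\ell_0-1$. On the mean-zero functions in the range of $\Pi_\nu$, the operator $B_0$ is the scalar $m(1-\delta)$. Indeed, $P_1$ never leaves a cube of $\D_{\ell_0}$.
\end{enumerate}

\emph{Step 2: a proposed run.} Let
\[
\alpha_0=\tau t_0^{-6},\qquad \alpha_{k+1}=\alpha_k\beta^{n_k}t_{k+1}^{-6}.
\]
This sequence is nondecreasing by \eqref{large}. For $j$ in block $k$, put
\[
c_j=\alpha_k\beta^{\,j-t_k},\qquad \varphi_j=c_jt_k^{-6}.
\]
For $j<t_0$, put $c_j=0$ and $f_j=0$, with $\varphi_0=\tau$ and $\varphi_j=\alpha_0$ for $1\le j<t_0$. Let $h_j\in W_j$ equal $\pm r_j$ on each cube $I\in\D_j$, with the sign chosen so that $\langle\mathbf 1_Ih_j,\,Q_jV+c_jf_j\rangle\ge0$. Define
\[
z_j=c_jf_j+\varphi_jh_j,\qquad w_j=Q_jV+z_j\in W_j,\qquad u_j=\sum_{l\le j}w_l-V .
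\]
Thus the main term grows by $\beta$ at each level of a block, and drops by a polynomial factor between blocks. We have
\begin{equation}\label{split}
u_j=\tau h_0-(V-\Pi_jV)+y_j,\qquad y_j=\sum_{l=1}^jz_l .
\end{equation}
Each $u_j$ is bounded and has mean zero. Also $Q_lu_j=z_l$ for $l\le j$, and in particular $\|u_j\|_1\ge\|\Pi_0u_j\|_1=\tau$. We verify \eqref{small} by treating the three terms of \eqref{split} in turn.

\emph{Step 3: the first two terms.} By (ii), $Q_j(\Id-\kappa B_0)\tau h_0$ vanishes for $j\ge1$, and it is bounded by $2\tau$ for $j=0$. For $\tau<\|V-\Pi_0V\|_1$, its contribution to the sum in \eqref{small} is at most
\begin{equation}\label{one}
\frac{2\tau}{\|V-\Pi_0V\|_1-\tau}.
\end{equation}

Put $\omega_j=\|V-\Pi_jV\|_\infty$ and $j'=\max(j,\nu)$. By (ii) again,
\[
Q_j(\Id-\kappa B_0)(V-\Pi_jV)=Q_j(\Id-\kappa B_0)(V-\Pi_{j'}V).
\]
So the second term contributes at most
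\begin{equation}\label{two}
\frac C\tau\sum_{j\ge0}\omega_{\max(j,\nu)} .
\end{equation}
We have $\omega_{\max(j,\nu)}\le2\omega_j$, and $\nu\to\infty$ as $t_0\to\infty$. By dominated convergence, \eqref{two} tends to $0$ as $t_0\to\infty$ for fixed $\tau$.

\emph{Step 4: the third term.} For $j<t_0$ we have $\|y_j\|_\infty\le\tau t_0^{-5}$, so these levels contribute at most $Ct_0^{-4}$ in total.

Now let $j$ lie in block $k$, and put $\theta_j=\alpha_k+\varphi_j$. First,
\begin{equation}\label{phi}
\varphi_l\le64\,\theta_j\qquad(1\le l\le j).
\end{equation}
This is immediate for $l<t_0$ and for $l$ in block $k$. For $l$ in a block $k'<k$, we have $\varphi_l\le\alpha_{k'+1}(t_{k'+1}/t_{k'})^6\le64\alpha_k$.

Second,
\begin{equation}\label{denominator}
\|u_j\|_1\ge t_k^3\,\theta_j/C .
\end{equation}
Indeed, $2\|u_j\|_1\ge\|z_l\|_1$ for all $l\le j$, and \eqref{fg} gives $\|z_l\|_1\ge c_lt_k^{-3}$ for $t_0\le l\le j$. The choice $l=j$ gives $\|z_l\|_1\ge t_k^3\varphi_j$. If $k\ge1$, the choice $l=t_k-1$ gives $\|z_l\|_1\ge t_k^3\alpha_k/\beta$. If $k=0$, we use $\|z_0\|_1=t_0^6\alpha_0$ instead.

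Third, we bound the residual. By \eqref{fg} and \eqref{phi},
\[
\Big\|y_j-\sum_{l=t_0}^jc_lg_l\Big\|_\infty\le2\sum_{l=1}^j\varphi_l\le Cj\theta_j .
\]
By (i),
\[
(\Id-\kappa B_0)\sum_{l=t_0}^jc_lg_l=\sum_{l=t_0}^{t_{k+1}-1}c_l'\,g_l ,
\]
where on each block $k'\le k$ the vector $(c_l')$ is $\Id-\kappa M_{n_{k'}}$ applied to $(c_l\mathbf 1_{l\le j})$. This matrix has norm at most $2$, and the $c_l$ are geometric within a block. So $|c_l'|$ is at most $C$ times the largest entry of the latter vector. By \eqref{fg} and \eqref{phi}, it follows that $\|c_l'(g_l-f_l)\|_\infty\le C\theta_j$. There are at most $2j$ terms, so replacing every $g_l$ by $f_l$ costs at most $Cj\theta_j$.

After this replacement, $Q_j$ retains only $c_j'f_j$. Inequality \eqref{geo} gives $|c_j'|\le\alpha_k/(\beta-1)$. Altogether,
\[
\|Q_j(\Id-\kappa B_0)y_j\|_\infty\le Cj\theta_j .
\]
By \eqref{denominator} and $j\le2t_k$, level $j$ contributes at most $Cj^{-2}$. The total contribution of the third term is therefore at most $C/t_0$.

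\emph{Step 5: conclusion.} Choose $\tau$ so that \eqref{one} is less than half of the right side of \eqref{small}. Then choose $t_0$ so large that \eqref{small} holds. Lemma \ref{shadow} gives a chain $P$, with $P(s,\cdot)\ge\frac\delta2\mu$, for which the $w_j$ satisfy \eqref{stage} with $U_j=W_j$. By uniqueness, they are the increments of the full run for $(P,V)$.

The choice of signs in $h_j$ gives $\|A_I(w_j)\|\ge2^{-jd/2}\varphi_j>0$ for all $I\in\D_j$. For $j\ge t_0$ we also have $\|A_I(w_j)\|\le2^{-jd/2}(2\|V\|_\infty+2c_j)$. For $j$ in block $k$,
\[
\log c_j=\log\tau+(j-t_0)\log\beta-6\sum_{k'\le k}\log t_{k'}=j\log\beta+o(j),
\]
because $\log t_k=o(n_k)$. The same asymptotic formula holds for $\log\varphi_j$. This proves \eqref{coef}. Hence $\|w_j\|=\beta^{\,j+o(j)}$, and orthogonality of the $w_j$ gives the stated limit.
\end{proof}

The reward $V(s)-\gamma V(s')$ in Theorem \ref{lower} is bounded, and the bound $P(s,\cdot)\ge c\mu$ makes the chain uniformly ergodic. The full run uses $N=2^{(J+1)d}$ basis functions through stage $J$, so its error is $N^{(\log_2\beta)/d+o(1)}$. Estimate \eqref{coef} also lets us treat positive thresholds.

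\begin{corollary}\label{threshold}
Run GMSA with threshold $\eta>0$ on the problem $(P,V)$ of Theorem \ref{lower}.
\begin{enumerate}
\item[(a)] If $\beta>2^{d/2}$, then for all sufficiently small $\eta$ the algorithm never stops, and $\|V_J-V\|^{1/J}\to\beta$.
\item[(b)] If $\beta<2^{d/2}$, put $p=\log\beta/\log(2^{d/2}/\beta)>0$. The algorithm reaches a stage from which every iterate, including its output if it stops, has error at least $\eta^{-p+o(1)}$ as $\eta\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), the coefficient norms $\|A_I(w_j)\|$ of the full run are nonzero and tend to infinity. They therefore have a positive infimum. For $\eta$ below it, every cube is refined.

In case (b), let $J$ be the first level at which the full run has a coefficient norm below $\eta$. The two runs agree through stage $J$. No coefficient vanishes, so $J\to\infty$ as $\eta\to0$. By \eqref{coef},
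\[
J\ge(1-o(1))\,\frac{\log(1/\eta)}{\log(2^{d/2}/\beta)}.
\]
Later stages do not change level $J$. Their error is thus at least $\|w_J-Q_JV\|=\beta^{\,J+o(J)}$.
\end{proof}

\subsection{Deterministic Dynamics}
The control problems tested in \cite{lz} are deterministic, so it is natural to ask whether the divergence needs random transitions. It does not. Let $\mathcal G$ be the group of invertible $\mu$-preserving maps $T$ of $S$, modulo null sets. We identify $T$ with the chain $f\mapsto f\circ T$. We give $\mathcal G$ the weak topology, generated by the functions $T\mapsto\mu(I\cap T^{-1}I')$ for dyadic cubes $I,I'$. This topology is completely metrizable and agrees with the strong operator topology, and the ergodic maps form a residual set \cite{halmos}.

\begin{theorem}\label{generic}
For all pairs $(T,V)$ in a dense $G_\delta$ subset of $\mathcal G\times L_2(S)$, the full run satisfies
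\[
\limsup_{J\to\infty}\|V_J-V\|^{1/J}=1/\rho .
\]
\end{theorem}

\begin{proof}
For $1<\beta<1/\rho$ and $N\ge1$, let $\mathcal O$ be the set of pairs such that $\|V_J-V\|>\beta^J$ for some $J\ge N$. By Theorem \ref{upper} and Baire's theorem, it suffices to show that each such set is open and dense.

The function $V_J$ solves a finite invertible linear system. Its data are the numbers $\langle\psi,B\psi'\rangle$, $\langle\psi,BV\rangle$ and $\langle\psi,V\rangle$ for Haar functions $\psi,\psi'$. These depend continuously on $(T,V)$, so $\mathcal O$ is open. We also see that, for fixed $V$, the function $V_J$ is continuous in the contraction $B$ for the weak operator topology.

For density, fix $(T,V)$, $\varepsilon>0$ and a large integer $\nu\ge1$. Let $P$ be the chain of Theorem \ref{lower} for the value function $r_1$ and a rate $\beta'\in(\beta,1/\rho)$. Describe a state $s$ by its cube $I\in\D_\nu$ and its relative position $2^\nu s\bmod1$. Define a chain $P'$ as follows. The cube moves from $I$ to $I'$ with probability $\mu(I\cap T^{-1}I')/\mu(I)$, and independently the relative position moves according to $P$.

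The isometry $\iota f(s)=f(2^\nu s\bmod1)$ satisfies $P'\iota=\iota P$. On mean-zero functions, $Q_j\iota=0$ for $j<\nu$, and $Q_{j+\nu}\iota=\iota Q_j$ for $j\ge0$. The increments $w_j$ for $(P,r_1)$ have mean zero. By \eqref{stage}, the increments for $(P',\iota r_1)$ are therefore $0$ for $j<\nu$ and $\iota w_{j-\nu}$ for $j\ge\nu$. So the error for this problem grows at rate $\beta'$. The full run is linear in the value function. Hence one of the two functions $V'=V\pm\varepsilon\iota r_1$ satisfies
\begin{equation}\label{strict}
\|V'_J-V'\|>\beta^J\quad\text{under $P'$, for some }J\ge N .
\end{equation}

It remains to replace $P'$ by a map. The two-sided stationary path space $(s_n)_{n\in\mathbb Z}$ of $P'$ is a standard atomless probability space. Any two such spaces are isomorphic \cite[Theorem 17.41]{kechris}. Applying this on each event $\{s_0\in I\}$, we obtain for every $L\ge\nu$ an isomorphism onto $(S,\mu)$ that sends $\{s_0\in I\}$ to $I$ for all $I\in\D_L$. It transports the shift to a map $T_L\in\mathcal G$ such that
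\[
\langle f,g\circ T_L^n\rangle=\langle f,(P')^ng\rangle\qquad(n\ge0)
\]
whenever $f$ and $g$ are constant on the cubes of $\D_L$. By the power series for $m$, we have $m(T_L)\to m(P')$ weakly as $L\to\infty$. So \eqref{strict} holds under $T_L$ for large $L$, that is, $(T_L,V')\in\mathcal O$.

Finally, $\|V'-V\|=\varepsilon$, and $\mu(I\cap T_L^{-1}I')=\mu(I\cap T^{-1}I')$ for all $I,I'\in\D_\nu$. Since $\varepsilon$ and $\nu$ are arbitrary, $\mathcal O$ is dense.
\end{proof}

\section{Numerical Values}
Table \ref{tab} lists the growth factor $1/\rho$ obtained by solving \eqref{rho}. These are evaluations of the formula rather than simulations. The first column uses the discount factor of the Cartpole experiment in \cite{lz}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\gamma=0.8$ & $\gamma=0.9$ & $\gamma=0.99$\\
\midrule
$\lambda=0$ & $1.278$ & $1.687$ & $5.031$\\
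$\lambda=0.5$ & $1.044$ & $1.194$ & $2.975$\\
$\lambda=0.9$ & $1+4.7\times10^{-7}$ & $1.0006$ & $1.388$\\
\bottomrule
\end{tabular}
\caption{Worst-case growth factor of the error per level.}\label{tab}
\end{table}

We have $G(t)=1+t^2/4+O(t^4)$ near $0$, and the classical expansion of the elliptic integral gives $G(t)=\frac1\pi\log\frac8{1-t}+o(1)$ near $1$ \cite{bb}. Hence
\[
\frac1\rho\sim\frac1{2\sqrt{1-\kappa}}\quad(\kappa\to1),\qquad \frac1\rho-1\sim8e^{-\pi/\kappa}\quad(\kappa\to0).
\]
Long eligibility traces therefore never remove the divergence, but they delay it greatly: for small $\kappa$, the factor $\rho^{-J}$ stays bounded for about $e^{\pi/\kappa}/8$ levels. In the other direction, the endless refinement of Corollary \ref{threshold}(a) can occur for $d=1$ and $\lambda=0$ once $\gamma>\AGM(1,2^{-1/2})\approx0.8472$.

\section{Discussion}
We first compare Theorem \ref{upper} with the classical analysis of a single TD fixed point \cite{tvr,yb,mpw}. Equation \eqref{stage} gives $\|\widehat Q_j(V_j-V)\|\le\kappa\|V_j-V\|$, while the component orthogonal to $U_j$ does not change at stage $j$. The usual Pythagorean argument then yields
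\[
\|V_j-V\|\le(1-\kappa^2)^{-1/2}\|V_{j-1}-V\|.
\]
Since $\kappa=\AGM(1,\sqrt{1-\rho^2})>\sqrt{1-\rho^2}$, this factor is always larger than $1/\rho$. For TD(0) with $\gamma=0.8$ it is $1.667$, against the true value $1.278$. Bounds for a single stage also cannot show whether the losses really accumulate. Theorem \ref{lower} shows that they do.

The divergence needs both inheritance and irreversibility. If all coefficients are retrained after each refinement, the same argument on $U_0\oplus\dots\oplus U_J$ bounds the error by $(1-\kappa^2)^{-1/2}\sigma_J$. If the coefficients are inherited but $P$ is reversible, then each stage minimizes the quadratic form $\langle u,(\Id-\kappa B)u\rangle$ of the error $u$ over $U_j$. This gives $\|V_J-V\|\le\sqrt{(1+\kappa)/(1-\kappa)}\,\|V\|$. Even then, any bias left at an early level is permanent.

In algebraic terms, GMSA is one block Gauss--Seidel sweep for $\Id-\kappa B$. Lemma \ref{tri} says that block $(i,j)$ of the inverse of the block lower triangular part has norm at most $\rho^{\,j-i}/(1-\kappa)$. By Theorem \ref{lower}, no larger $\rho$ works, even with a different constant. The underlying phenomenon is the unboundedness of triangular truncation \cite{kp}, which Oswald \cite{oswald} connected to Gauss--Seidel iteration for symmetric positive definite systems. There it causes a logarithmic loss, whereas here the loss is exponential.

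Several of our tools are borrowed. The integral in \eqref{gauss} is the norm of a Toeplitz Schur multiplier in Bennett's description \cite{bennett}, and the symbol in Lemma \ref{toep} is the corresponding dual extremal function. The square-root factorization in Lemma \ref{tri} is classical. Henzinger, Upadhyay and Upadhyay \cite{huu} use it for the same exponentially decaying matrix in differential privacy. Lemma \ref{sphere}(c) is a spherical version of the Mehler transform on Gaussian space \cite{janson}. The new points are the endpoint estimate for the triangular inverse, and the realization of its growth rate by a single Markov chain on consecutive Haar levels.

Our results do not contradict the approximation theorems of \cite{lz}. They show that those theorems do not transfer to the learned coefficients. The lower bounds are proved only for the Haar basis, and we do not know whether smoother wavelets have a smaller worst-case rate. They are also asymptotic. The construction starts at a large level $t_0$, and it makes no prediction about a particular benchmark run with a few levels.

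\section{Conclusion}
Orthogonality of wavelet levels allows coarse coefficients to be reused in regression, but it does not justify reusing them in temporal difference learning. With inherited coefficients, the worst-case error of GMSA grows by exactly the factor $1/\rho$ per level, where $\AGM(1+\rho,1-\rho)=\gamma(1-\lambda)/(1-\gamma^2\lambda)$. On-policy sampling, uniform ergodicity and smoothness of the value function do not prevent this growth. Retraining the coarse coefficients does.

\end{document}
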